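# Neural networks solve elliptic interface problems without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesh-free solvers for elliptic interface problems presuppose that a network of moderate size can represent the solution together with its flux. We prove that it can. For Lipschitz interfaces that may meet along junctions of codimension two, such as the cross-points of a checkerboard, a ReLU network attains accuracy $\varepsilon$ in the energy norm with size polynomial in the dimension, in $1/\varepsilon$ and in the contrast. A randomized algorithm constructs the network in polynomial time. For two-phase problems with a Lipschitz soft phase and a Poincaré inequality on the stiff phase, a Dirichlet-Neumann expansion makes the size independent of the contrast, even when the flux is approximated in both phases. In general the dependence on the contrast cannot be reduced to a polylogarithmic one, provided that one-way permutations exist.

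## 1. Introduction

Diffusion through a composite medium leads to an elliptic equation whose coefficient jumps across material interfaces. The gradient of the solution is discontinuous there, and it is strongly singular where interfaces cross. On a checkerboard with coefficients $c_1\ll c_2$, the singular exponent is only of order $\sqrt{c_1/c_2}$ [2]. Mesh-based methods [3] must resolve this geometry, and their cost grows exponentially with the dimension.

Neural networks offer a mesh-free alternative [4, 5]. Sun, Xu and Yi [1] train one network per subdomain inside a Dirichlet-Neumann iteration, and they test the method on circular, zigzag and checkerboard interfaces. Their flux transmission needs accurate gradients inside the subdomains. Their error estimates concern exact minimizers over Sobolev spaces and assume piecewise $H^2$ regularity. This leaves open how large a network must be to deliver such gradients, and how its size depends on the dimension $d$ and on the contrast.

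We answer this question under the assumptions of section 2.1.

* **Polynomial size (Theorem 3.3).** For Lipschitz interfaces with junctions, a ReLU network of size polynomial in $d$, $1/\varepsilon$ and the contrast approximates the solution in $H^1$. There may be exponentially many subdomains, and the coefficients may be arranged around the junctions in any order.
* **No dependence on the contrast (Theorem 3.4).** For two phases, under geometric conditions of the kind used in Dirichlet-Neumann theory, the size does not depend on the contrast, and the whole flux $c\nabla u$ is approximated.
* **A lower bound (Theorem 4.1).** Without these conditions, high contrast lets the solution encode the inverse of any efficiently computable permutation.

The main difficulty lies at the junctions. There the length scales that matter are exponentially small in a power of the contrast, so a random walk with a uniform step would need exponentially many steps. We take steps proportional to the distance $r$ from the junctions. The cost is then governed by $\int r^{-2}$, which in codimension two diverges only logarithmically. A second ingredient turns pointwise estimates into an $H^1$ approximation: a finite element function whose nodal values are computed by a small Boolean circuit is *exactly* a small ReLU network.

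Section 2 gives the setting and reviews earlier work. Section 3 contains the error estimates, the algorithm and the two upper bounds. Section 4 treats $d$-dimensional versions of the benchmarks of [1] and proves the lower bound. Section 5 concludes.

## 2. Preliminaries

### 2.1. Elliptic Interface Problem in High Dimensions

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open. We seek $u\in H_0^1(\Omega)$ such that
$$\int_\Omega c\,\nabla u\cdot\nabla v+uv=\int_\Omega fv\qquad\text{for all }v\in H^1_0(\Omega).\tag{2.1}$$
For piecewise constant $c$, this is the problem of [1] with continuous solution and continuous normal flux. Both $u$ and $f$ are extended by zero.

All volumes, areas and norms are normalized by the volume of $\Omega$, so that $|\Omega|=1$. We write $\|\cdot\|$ and $\|\cdot\|_{H^1}$ for the norms of $L^2(\mathbb R^d)$ and $H^1(\mathbb R^d)$. Constants $C$ are absolute. We fix $\kappa\ge1$, and $\operatorname{poly}(x,y,\dots)$ denotes a quantity bounded by a power of $2xy\cdots$ whose exponent depends only on $\kappa$.

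A *ReLU network of size $S$* has at most $S$ neurons, inputs included, and weights and biases bounded by $2^S$. Each hidden neuron is the positive part of an affine function of earlier neurons, and the output is affine.

A *circuit function of size $S$* is, for some $n$, constant on the half-open cubes of the grid $2^{-n}\mathbb Z^d$ and constant outside $[-2^n,2^n)^d$. Its value is a fixed-point binary number, computed from the index of the cube by a Boolean circuit with at most $S$ gates, input and output bits included.

An open set is *$K$-Lipschitz* if, in every ball of radius $1/K$, it coincides with the strict epigraph of a $K$-Lipschitz function in some orthonormal coordinates.

Our assumptions involve an integer $K\ge d$ and a number $\Lambda\ge1$.

**(A1)** $\Omega\subset(-K,K)^d$ is $K$-Lipschitz, $|f|\le1$, and $c$ is Borel with $1/K\le c\le\Lambda$. We set $c=\Lambda$ outside $\Omega$.

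**(A2)** There are a $1$-Lipschitz function $r:\mathbb R^d\to[0,1]$ and a Borel unit vector field $\nu$ with the following property. If $t\ge0$, $|\xi-\nu(y)|\le1/K$, and $x$, $x+t\xi$ lie in the open ball $B(y,r(y))$, then
$$c(x+t\xi)\ge c(x)-Kt/r(y),\qquad x\notin\Omega\ \Rightarrow\ x+t\xi\notin\Omega.\tag{2.2}$$

**(A3)** $|\{r<t\}|\le Kt^2$ for $0<t\le1/K$.

**(A4)** For each $n\ge1$, circuit functions of size at most $(Kn\log_2(2\Lambda))^\kappa$ approximate $c$ in $L^1(\Omega)$, $1_\Omega$ in $L^1(\mathbb R^d)$ and $r$ uniformly, each within $2^{-n}$. They approximate $f$ in $L^2(\Omega)$ within $1/n$.

**Remark 2.1.** Condition (2.2) holds, for a suitable $K$, where a single Lipschitz graph separates two constant values of $c$. One lets $\nu$ point towards the larger value. Thus $r$ is essentially the distance to the junctions, and (A3) says that these have codimension two. Nothing is assumed about the order of the values around a junction. Condition (A4) says that the data have a short description. In particular, $f$ may be any function that ReLU networks approximate at a polynomial rate, since a circuit can evaluate a network to $n$ bits.

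Let $H=2^{-n}$ and $\mathbf 1=(1,\dots,1)$. We regard nodal values $V$ on $H\mathbb Z^d$ as a function that is constant on each cube $z+[0,H)^d$. Their continuous piecewise linear interpolant on the Kuhn triangulation is (cf. [23])
$$I_HV(x)=\int_0^1V(x+tH\mathbf 1)\,dt.\tag{2.3}$$
The $i$th coordinate of $x+tH\mathbf 1$ crosses the grid at $t=1-\{x_i/H\}$, where braces denote the fractional part. Hence, almost everywhere,
$$\partial_iI_HV=(D_iV)\circ T_i,\quad D_iV=\frac{V(\cdot+He_i)-V}{H},\quad T_ix=x+H\big(1-\{x_i/H\}\big)(\mathbf 1-e_i).\tag{2.4}$$
The maps $(1-s)\,\mathrm{id}+sT_i$, $0\le s\le1$, are shears and preserve measure.

The next two lemmas are proved in the appendices.

**Lemma 2.2.** *If the nodal values $V$ come from a circuit function of size $S$ and $H=2^{-n}$, then $I_HV$ equals a ReLU network of size $\operatorname{poly}(S,n)$.*

Interpolating the product of two variables gives a *multiplication network* $\mu$ of size $\operatorname{poly}(n)$. It satisfies $\mu(s,t)=0$ when $st=0$. On $[-2^n,2^n]^2$, the error $\mu(s,t)-st$ has supremum and Lipschitz constant at most $2^{-n}$.

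**Lemma 2.3.** *A $K$-Lipschitz set $D\subset\mathbb R^d$, $d\le K$, has an extension operator $H^1(D)\to H^1(\mathbb R^d)$ of norm $\operatorname{poly}(K)$.*

### 2.2. Related Work

Polynomial bounds on the network size are known for the Poisson equation [7, 8] and for Kolmogorov equations with regular coefficients, e.g. [9]. They are obtained by freezing the samples in a Monte Carlo formula, as we also do, and they control function values. For divergence-form equations with smooth or Barron coefficients, the bounds in [10, 11] have exponents that grow like $\log(1/\varepsilon)$. None of these results admits a discontinuous diffusion coefficient.

For interface problems, networks have been tested in more than three dimensions [5]. A recent error analysis [6] treats a $C^2$ interface with a piecewise $H^2$ solution, and random walks in discontinuous media have been developed in low dimensions [12]. The Dirichlet-Neumann method benefits from high contrast [13], but its continuous version may be ill-posed at cross-points [14]. We know of no earlier bound for interface problems that is polynomial in both $d$ and $1/\varepsilon$.

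Several of our tools come from elsewhere. Moving a Lipschitz interface in a direction of monotonicity is an idea of Savaré [15]. We also use Meyers' perturbation argument [16], the flux-consistency analysis of finite volumes [17], the von Neumann–Ulam random walk [18] and high-contrast expansions [19]. Exact ReLU representations of finite element functions, with size growing with the number of nodes, are given in [20]. Circuits are converted into $L^2$ approximations in [21]. Lemma 2.2 combines exactness with small size, using the sawtooth networks of [22].

## 3. Method

We first replace (2.1) by a problem with a graded Lipschitz coefficient. We then discretize that problem on a grid which is never stored, and evaluate the discrete solution by short random walks.

### 3.1. Error Estimates

Given a $1$-Lipschitz function $\rho:\mathbb R^d\to(0,1]$, let $\chi_j=\psi_j\circ\rho$, where $\psi_j$ are the piecewise linear hat functions with nodes $2^{-j}$, $j\ge0$. Then $\sum_j\chi_j=1$ and $|\nabla\chi_j|\le2^{j+1}$. On $\operatorname{supp}\chi_j$ we have $2^{-j-1}\le\rho\le2^{-j+1}$.

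**Theorem 3.1.** *Assume (A1)–(A4) and let $0<\varepsilon<1$. There are a power of two $L=\operatorname{poly}(K,\Lambda,1/\varepsilon)$, $L\ge K$, and functions $\rho,a,b,g$ on $\mathbb R^d$ with the following properties.*

1. *$\rho$ is $1$-Lipschitz, $2^{-L}\le\rho\le1$, and $\rho$ is an interpolant as in Lemma 2.2 with $S,n\le L$.*
2. *$g$ is a circuit function of size at most $L$, supported in $[-K,K]^d$, with $\|g\|\le2$.*
3. *$1/L\le a\le L$, $|\nabla a|\le L/\rho$, and $1\le b\le L$.*
4. *The solution $w\in H^1(\mathbb R^d)$ of $-\nabla\cdot(a\nabla w)+bw=g$ satisfies*
$$\|w-u\|_{H^1}\le\varepsilon,\qquad\|w\|_{H^1}+\|\rho\nabla^2w\|+\|w/\rho\|\le L.\tag{3.1}$$

*Proof. Step 1) Penalizing the exterior.* Let $\beta\ge\Lambda$ be a power of two. Put $(a_0,b)=(c,1)$ in $\Omega$ and $(a_0,b)=(\beta,\beta)$ outside. For a coefficient $\alpha$, let $u_\alpha$ minimize
$$J_\alpha(v)=\tfrac12\int\big(\alpha|\nabla v|^2+bv^2\big)-\int fv$$
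over $H^1(\mathbb R^d)$. Testing with $u_\alpha$ gives $\int\alpha|\nabla u_\alpha|^2+bu_\alpha^2\le1$.

In particular, $u_{a_0}$ has $H^1$ norm at most $\beta^{-1/2}$ outside $\Omega$. By Lemma 2.3, its restriction to the exterior has an extension $q$ with $\|q\|_{H^1}\le\operatorname{poly}(K)\beta^{-1/2}$. The function $v=u_{a_0}-q-u$ belongs to $H_0^1(\Omega)$. Testing the equations for $u_{a_0}$ and $u$ with $v$ gives $\|v\|_{H^1}\le K\Lambda\|q\|_{H^1}$. We can therefore fix $\beta=\operatorname{poly}(K,\Lambda,1/\varepsilon)$ such that $\|u_{a_0}-u\|_{H^1}\le\varepsilon/4$.

*Step 2) Smearing the interface.* Let $\delta\le1/(CK^2)$. We claim that every Borel function $a_1$ with
$$\inf_{|z|\le\delta r(x)/K}a_0(x+z)\le a_1(x)\le\sup_{|z|\le\delta r(x)/K}a_0(x+z)\tag{3.2}$$
satisfies $\|u_{a_1}-u_{a_0}\|_{H^1}^2\le\operatorname{poly}(K,\beta)\,\delta$.

Let $\varphi$ be the probability density proportional to $\min\{1,d(1-|z|)\}_+$. Since $(1-1/d)^d\ge1/4$, we have $\int|\nabla\varphi|\le4d$. Define
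$$\bar\nu(x)=\int\varphi(z)\,\nu\big(x+r(x)z/4\big)\,dz,\qquad X=r\bar\nu.$$
Differentiating the kernel gives $|D\bar\nu|\le Cd/r$ where $r>0$. Thus $|X|\le r$ and $X$ is $Cd$-Lipschitz.

Fix $x$ with $r=r(x)>0$, and let $|z|\le\delta r/K$. The mean $\bar\nu(x)$ is a finite convex combination $\sum_i\lambda_i\nu(y_i)$ with $|y_i-x|\le r/4$. Pass from $x+z$ to $x+\delta X(x)$ by the successive steps $\delta r\lambda_i\big(\nu(y_i)-z/(\delta r)\big)$. Since $r(y_i)\ge3r/4$, the path stays in each ball $B(y_i,r(y_i))$.

The first inequality of (2.2) holds for $a_0=c+(\beta-\Lambda)1_{\Omega^c}$, so $a_0$ decreases by at most $2K\delta$ along this path. The same argument applies from $x-\delta X(x)$ to $x+z$. With $\Phi_\pm=\mathrm{id}\pm\delta X$, we obtain
$$a^-(x):=a_0(\Phi_-x)-2K\delta\ \le\ a_0(x+z)\ \le\ a_0(\Phi_+x)+2K\delta=:a^+(x).\tag{3.3}$$
This is trivial where $r=0$. Hence both $a_0$ and $a_1$ lie between $a^-$ and $a^+$, and $a^-\ge1/(2K)$.

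The maps $\Phi_\pm$ are bi-Lipschitz, with $|D\Phi_\pm-I|\le Cd\delta$ and $|\det D\Phi_\pm-1|\le Cd^2\delta$. Also $\|v\circ\Phi_\pm-v\|\le2\delta\|\nabla v\|$. A change of variables therefore gives
$$|J_{a^\pm}(v\circ\Phi_\pm)-J_{a_0}(v)|\le\operatorname{poly}(K,\beta)\,\delta\,\big(1+\|v\|_{H^1}^2\big).\tag{3.4}$$
All the minimizers have $H^1$ norm at most $\operatorname{poly}(K)$, so the minima of $J_{a^+}$ and $J_{a^-}$ differ by at most $\operatorname{poly}(K,\beta)\delta$. For $\alpha\in\{a_0,a_1\}$,
$$\frac1{2K}\|u_{a^+}-u_\alpha\|_{H^1}^2\le J_\alpha(u_{a^+})-\min J_\alpha\le\min J_{a^+}-\min J_{a^-}.$$
This proves the claim. Fix $\delta$, with $1/\delta=\operatorname{poly}(K,\Lambda,1/\varepsilon)$, so that $\|u_{a_1}-u_{a_0}\|_{H^1}\le\varepsilon/4$.

*Step 3) Removing the core of the junctions.* Let $1/K\le\alpha\le\beta$. The maximum principle gives $|u_\alpha|\le1$. The equation for $u_\alpha$ can be written as
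$$\nabla u_\alpha=\mathcal R\big((1-\alpha/\beta)\nabla u_\alpha\big)+\nabla(1-\Delta)^{-1}G,\qquad\mathcal R=-\nabla(1-\Delta)^{-1}\nabla\cdot,$$
where $G=u_\alpha+(f-bu_\alpha)/\beta$ has norm at most $3$ in both $L^2$ and $L^\infty$.

By the heat kernel formula, the kernel of $\nabla(1-\Delta)^{-1}$ has $L^1$ norm at most $C\sqrt d$. The operator $\mathcal R$ has norm at most $1$ on $L^2$. Its entries are products of two Riesz transforms with $I-(1-\Delta)^{-1}$. Each Riesz transform is bounded on $L^4(\mathbb R^d)$ independently of $d$ [24], so $\|\mathcal R\|_{L^4\to L^4}\le Cd^2$. Interpolation gives $\|\mathcal R\|_{L^p\to L^p}\le(Cd^2)^{p-2}$ for $2\le p\le4$.

Take $p-2=1/(CK^2\beta)$. Then $\mathcal R(1-\alpha/\beta)$ has norm at most $1-1/(2K\beta)$ on $L^2$ and on $L^p$. The Neumann series yields $\|\nabla u_\alpha\|_{L^p}\le\operatorname{poly}(K,\beta)$.

Suppose that two coefficients with values in $[1/K,\beta]$ differ only on $\{r<r_0\}$, where $r_0=2^{-m}\le1/K$. By Hölder's inequality and (A3), their solutions differ in $H^1$ by at most
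$$\operatorname{poly}(K,\beta)\,(Kr_0^2)^{1/2-1/p}.$$
Fix $m=\operatorname{poly}(K,\Lambda,1/\varepsilon)$ so that this is at most $\varepsilon/4$.

*Step 4) Choice of $\rho$, $a$ and $g$.* Let $r_*=\max\{r,r_0\}$, and let $H$ be the largest power of two not exceeding $r_0/(4d)$. By (A4), a circuit function $V$ of polynomial size approximates $r_*$ uniformly within $H$. Then $I_HV$ is $3\sqrt d$-Lipschitz and lies within $r_0/2$ of $r_*$. Divide it by the power of two in $[4d,8d)$ to obtain $\rho$. This function is $1$-Lipschitz, and $r_*/(16d)\le\rho\le r_*$.

Let $\delta'$ be the largest power of two not exceeding $\delta/(2Kd)$, and set
$$a(x)=\sum_j\chi_j(x)\cdot\big(\text{mean of }a_0\text{ over }x+[0,\delta'2^{-j})^d\big).\tag{3.5}$$
Then $|\nabla a|\le Cd\beta/(\delta'\rho)$, and $a$ satisfies (3.2) on $\{r\ge r_0\}$. Apply Step 2 to the coefficient that equals $a$ on this set and $a_0$ elsewhere, and then apply Step 3. Together with Step 1, this gives $\|u_a-u\|_{H^1}\le3\varepsilon/4$.

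By (A4), there is a circuit function $g$ of polynomial size, supported in $[-K,K]^d$, with $|g|\le1$ and $\|g-f\|\le\varepsilon/(4K)$. The first bound in (3.1) follows.

*Step 5) Weighted bounds.* Since $a$ is Lipschitz, $w\in H^2(\mathbb R^d)$. The equation $a\Delta w=bw-g-\nabla a\cdot\nabla w$ gives a polynomial bound for $\|\rho\Delta w\|$. Two integrations by parts give
$$\int\rho^2|\nabla^2w|^2=\int\rho^2(\Delta w)^2+2\int\rho\,\big(\Delta w\,\nabla\rho\cdot\nabla w-\nabla\rho\cdot\nabla^2w\,\nabla w\big).$$
Hence $\|\rho\nabla^2w\|\le C(\|\rho\Delta w\|+\|\nabla w\|)$.

Finally, $|w|\le1$ and $\|w\|\le2$. By (A3), the core $\{r<r_0\}$ and each dyadic shell between $r_0$ and $1/K$ contribute at most $4K$ to $\int r_*^{-2}$. Therefore
$$\|w/\rho\|^2\le Cd^2\big(K^2+K(m+1)\big).$$
Choose $L$ larger than all the polynomial bounds obtained. ∎

We now define the discrete problem. Let $\eta_0\le1/(Cd)$ be a power of two, with $C$ large. Choose $\eta$ uniformly at random from $\{\eta_0(1+k\eta_0):k=0,\dots,\eta_0^{-1}-1\}$.

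The mesh $\mathcal T$ consists of the maximal half-open dyadic cubes $Q$ whose side $h_Q$ is at most $\eta\rho(z_Q)$, where $z_Q$ is the lower corner. We write $h(x)=h_Q$ for $x\in Q$. Maximality and the Lipschitz bound on $\rho$ give
$$(1-\eta\sqrt d)\,h_Q\le\eta\rho(x)\le2(1+\eta\sqrt d)\,h_Q\qquad(x\in\overline Q).\tag{3.6}$$
Thus the sides of adjacent cubes differ by at most a factor of two. For a common face $F$ of $Q$ and $Q'$, let $h_F$ be the smaller side.

Call numbers $\hat a_F\in[1/L,L]$ and $\hat b_Q\in[1,L]$ *admissible* if $\hat a_F$ is within $\eta_0$ of the value of $a$ at the lower corner of $F$, and $\hat b_Q$ is within $\eta_0$ of the mean of $b$ on $Q$. With $\tau_F=\hat a_F|F|/h_F$ and $\theta=\eta_0^3$, let $U$ be the piecewise constant $L^2$ solution of
$$\sum_{F=\overline Q\cap\overline{Q'}}\tau_F(U_Q-U_{Q'})+\big(\hat b_Q+\theta h_Q^{-2}\big)|Q|\,U_Q=\int_Qg\qquad(Q\in\mathcal T).\tag{3.7}$$
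It exists and is unique by the Lax–Milgram lemma. The artificial absorption $\theta h^{-2}$ will limit the length of the random walks.

To recover an $H^1$ function, put $H_j=16\eta_02^{-j}$ and $G_j=\{2^{-j-2}\le\rho\le2^{-j+2}\}$. Let $E_j$ denote averaging over the cubes $C_z=z+[0,H_j)^d$, $z\in H_j\mathbb Z^d$, and define
$$Rv=\sum_j\chi_j\,\Pi_jv,\qquad\Pi_j=I_{H_j}E_j.$$
Call a node $z$ of level $j$ *active* if $z\in G_j$. Only active nodes influence $\Pi_jv$ on $\operatorname{supp}\chi_j$. By (3.6), each active $C_z$ is a union of mesh cubes with sides between $H_j/C$ and $H_j$.

**Theorem 3.2.** *With probability at least $9/10$ over $\eta$, all admissible coefficients give*
$$\|RU-w\|_{H^1}^2\le\operatorname{poly}(L)\,\eta_0.$$

*Proof.* We write $P$ for quantities $\operatorname{poly}(L)$, and $\bar w$ for the function equal to the mean of $w$ on each mesh cube.

*Step 1) Changes of mesh size carry little energy.* Let $\mathcal I$ be the union of the cubes that have a neighbour of a different size. By (3.6), at every $x\in\mathcal I$ the number $\eta\rho(x)$ is within relative distance $C\sqrt d\,\eta_0$ of a power of two. For fixed $x$, this has probability at most $C\sqrt d\,\eta_0$. By Markov's inequality, with probability at least $9/10$,
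$$\int_{\mathcal I}|\nabla w|^2\le P\eta_0.\tag{3.8}$$

*Step 2) Consistency of the fluxes.* For a face normal to $e_i$, oriented from $Q$ to $Q'$, put
$$\sigma_F=\int_Fa\,\partial_nw-\tau_F(\bar w_{Q'}-\bar w_Q).$$
We may suppose that $h_Q=h_F$. On $F$ we have $|a-\hat a_F|\le P\eta_0$. Integration along lines parallel to $e_i$ gives
$$\int_F|\partial_iw|\le\int_Q\big(h_F^{-1}|\partial_iw|+|\partial_i^2w|\big).$$

If the two cubes have equal size, $(\bar w_{Q'}-\bar w_Q)/h_F$ is an average of $\partial_nw$ along these lines. Hence
$$\frac{h_F}{|F|}\sigma_F^2\le P\int_{Q\cup Q'}\big(\eta_0^2|\nabla w|^2+h^2|\nabla^2w|^2\big).$$

If $h_{Q'}=2h_Q$, let $Q^*\subset Q'$ be the mirror image of $Q$ in $F$. Estimate the two terms of $\sigma_F$ separately, inserting the mean of $w$ over $Q^*$. This gives
$$\frac{h_F}{|F|}\sigma_F^2\le P\int_{Q\cup Q^*}\big(|\nabla w|^2+h^2|\nabla^2w|^2\big)+Ph_F^{-2}\int_{Q^*}|w-\bar w_{Q'}|^2.$$
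The $2^{d-1}$ cubes $Q^*$ along one side of $Q'$ are disjoint. By the Poincaré inequality on a cube, their last terms sum to at most $P\int_{Q'}|\nabla w|^2$.

When we sum over all faces, each point is therefore counted at most $Cd$ times. Using (3.1), (3.6) and (3.8), we obtain $\sum_Fh_F|F|^{-1}\sigma_F^2\le P\eta_0$.

*Step 3) The discrete error.* For piecewise constant $v$ with jumps $[v]_F$, put $|v|_{\mathcal T}^2=\sum_F|F|h_F^{-1}[v]_F^2$. Integrate the equation for $w$ over each cube, subtract it from (3.7), and test with $v=U-\bar w$:
$$\sum_F\tau_F[v]_F^2+\int(\hat b+\theta h^{-2})v^2\le\sum_F|\sigma_F[v]_F|+\int(bw-\hat b\bar w)v-\theta\int h^{-2}\bar wv.$$
The middle term on the right is at most $P\eta_0\|v\|$. Also $\|\bar w/h\|\le\|w/h\|\le3L/\eta_0$ by (3.1). Young's inequality and Step 2 now give
$$|U-\bar w|_{\mathcal T}^2+\|U-\bar w\|^2\le P\big(\eta_0+\theta\eta_0^{-2}\big)\le P\eta_0.\tag{3.9}$$

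*Step 4) The reconstruction.* For $v\in H^1$, put $N_j(v)=\|\nabla v\|_{L^2(G_j)}$. For piecewise constant $v$, let $N_j(v)^2$ be the part of $|v|_{\mathcal T}^2$ that comes from faces meeting $G_j$. These localizations have bounded overlap.

Let $A_j$ be the set of points within maximum-norm distance $2H_j$ of $\operatorname{supp}\chi_j$. In both cases,
$$\|v(\cdot+te_i)-v\|_{L^2(A_j)}\le CH_jN_j(v)\qquad(|t|\le H_j).\tag{3.10}$$
For piecewise constant $v$, this holds because each segment crosses at most $C$ faces, and a face $F$ is crossed from a set of starting points of measure at most $|t||F|$.

On each cube $C_z$, the operator $E_j$ is a product of $d$ one-dimensional averages, each an $L^2$ contraction. Telescoping this product and using (3.10) bounds $E_jv-v$ by $CdH_jN_j(v)$ in $L^2$ of the union of the cubes $C_z\subset A_j$. With (2.3) and (2.4), we obtain the following bounds in $L^2(\operatorname{supp}\chi_j)$:
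$$\|\Pi_jv-v\|\le CdH_jN_j(v),\qquad\|\partial_i\Pi_jv\|\le CN_j(v),\qquad\|\partial_i\Pi_jw-\partial_iw\|\le CdH_jN_j(\partial_iw).$$
For the last bound, write $q=\partial_iw$ and split
$$\partial_i\Pi_jw-q=\big(E_j(D_iw-q)\big)\circ T_i+(E_jq-q)\circ T_i+(q\circ T_i-q).$$
Here $D_iw$ is an average of translates of $q$. The final term is estimated by integrating along the shears that join the identity to $T_i$.

Since $\sum_j\nabla\chi_j=0$, we have $\nabla Rv=\sum_j\chi_j\nabla\Pi_jv+\sum_j(\Pi_jv-v)\nabla\chi_j$. It follows that, for piecewise constant $v$,
$$\|Rv\|_{H^1}\le Cd\big(|v|_{\mathcal T}+\|v\|\big),\qquad\|Rw-w\|_{H^1}\le Cd\eta_0\big(\|\nabla w\|+\|\rho\nabla^2w\|\big).$$
Active cubes are unions of mesh cubes, so $R\bar w=Rw$. The theorem follows from $RU-w=R(U-\bar w)+(Rw-w)$ and (3.9). ∎

### 3.2. Random Walk Algorithm for Constructing the Network

Put $M=16L^2$. For adjacent cubes define
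$$p(Q,Q')=\frac{\tau_Fh_Q^2}{M|Q|},\qquad p(Q,Q)=1-\sum_{Q'\ne Q}p(Q,Q')-\frac{\hat b_Qh_Q^2+\theta}{M}.$$
These numbers are nonnegative. They are the transition probabilities of a walk that is killed with probability at least $\theta/M$ at each step. Equation (3.7) becomes
$$U=pU+h^2\bar g/M.\tag{3.11}$$

A cube may have exponentially many neighbours, but a step is cheap to simulate. Select each of the $2d$ sides of $Q$ with probability $1/(4L)$. On the selected side, choose one of the $2^{d-1}$ half-size subfaces uniformly. Move to the cube behind it with probability $4L\hat a_Fh_Q/(Mh_F)$. The remaining probability is divided between killing and staying.

For a walk $Q_0,Q_1,\dots$, choose $\xi_k$ uniformly in $Q_k$ and set
$$Y=\frac1M\sum_{k<N}h(\xi_k)^2g(\xi_k),$$
where the terms after killing are zero.

> **Algorithm 1. Construction of the network**
>
> *% Initialization.* Form $\rho$ and $g$ as in Theorem 3.1, and draw $\eta$.
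>
> *% Coefficients.* Draw one list of sample offsets. Use it to form circuits for $\hat a_F$ and $\hat b_Q$.
>
> *% Nodal values.* Draw $n$ strings of random bits. For an active node $z$ of level $j$, let $V_j(z)$ be the mean of $Y$ over the $n$ walks driven by these strings, each started at a uniform point of $C_z$. Put $V_j(z)=0$ at the other nodes. Form a circuit for $z\mapsto V_j(z)$.
>
> *% Output.* Use Lemma 2.2 to form $\hat u=\sum_j\mu(\chi_j,\,I_{H_j}V_j)$.

**Theorem 3.3.** *Assume (A1)–(A4) and let $0<\varepsilon<1$. There is a ReLU network $\hat u$ of size $\operatorname{poly}(K,\Lambda,1/\varepsilon)$ such that*
$$\|\hat u-u\|_{H^1}+\|c\nabla(\hat u-u)\|_{L^2(\Omega)}\le\varepsilon.\tag{3.12}$$
*Given the circuits in (A4), Algorithm 1 runs in time $\operatorname{poly}(K,\Lambda,1/\varepsilon)$ and finds such a network with probability at least $2/3$.*

*Proof.* After replacing $\varepsilon$ by $\varepsilon/(C\Lambda)$, it suffices to obtain $H^1$ error $C\varepsilon$. Write $P$ for quantities $\operatorname{poly}(K,\Lambda,1/\varepsilon)$. Choose $\eta_0=1/P$ so that Theorems 3.1 and 3.2 give $\|RU-u\|_{H^1}\le2\varepsilon$ with probability at least $9/10$.

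*Step 1) The coefficients.* By (3.5), admissible coefficients require only the means of $a_0$ and $b$ over cubes of side at least $2^{-P}$, specified by $P$ bits. At most $2^P$ of these cubes meet $[-K,K]^d$, and on the others $a_0=b=\beta$.

By (A4), we may replace $a_0$ and $b$ by circuit functions of size $P$, with values in $[0,\beta]$, while changing each mean by at most $\eta_0/2$. Hoeffding's inequality and a union bound show that one list of $P$ random offsets estimates all these means within $\eta_0/2$, with probability at least $9/10$. Clipping to the prescribed ranges gives circuits of size $P$ for admissible coefficients.

The function $\rho$ is exactly computable at dyadic points, so the mesh cube containing a point is found by testing $P$ dyadic levels. All transition probabilities are dyadic numbers with $P$ bits. A step of the walk is therefore simulated exactly by a circuit of size $P$ with $P$ random bits.

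*Step 2) The sampling error.* The matrix $p$ is symmetric with respect to the weights $|Q|/h_Q^2$, and its row sums are at most $1-\theta/M$. Its norm on $L^1(h^{-2}dx)$ and on $L^2(h^{-2}dx)$ is therefore at most $1-\theta/M$. Let $\mathbb E_x$ refer to the walk started in the cube containing $x$. From (3.11) and the Cauchy–Schwarz inequality,
$$\int h^{-2}|U-\mathbb E_xY|^2\le\frac{M^2}{\theta^2}e^{-2N\theta/M}\|g\|^2,\qquad\int h^{-2}\,\mathbb E_xY^2\le N^2\|g\|^2.$$
Define
$$\mathcal D=\sum_j\ \sum_{z\text{ active}}|C_z|\,H_j^{-2}\,|V_j(z)-E_jU(z)|^2.$$
On active cubes we have $h\le H_j$, and these cubes have bounded overlap across the levels. Hence
$$\mathbb E\,\mathcal D\le C\Big(\frac{N^2}{n}+\frac{M^2}{\theta^2}e^{-2N\theta/M}\Big).$$
This uses no independence between different nodes, so the same $n$ strings serve for all of them.

Let $\tilde u=\sum_j\chi_jI_{H_j}V_j$. By (2.3), (2.4) and $|\nabla\chi_j|\le1/H_j$, we have $\|\tilde u-RU\|_{H^1}^2\le Cd\,\mathcal D$. Choose $N=P$, and then a power of two $n=P$. Markov's inequality gives $\|\tilde u-RU\|_{H^1}\le\varepsilon$ with probability at least $9/10$.

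*Step 3) The network.* Once the strings are fixed, $V_j$ is a circuit function of size $P$. It vanishes outside a box of side $P$, because a walk started farther away cannot reach the support of $g$ in $N$ steps. By Lemma 2.2, both $I_{H_j}V_j$ and $\chi_j$ are networks of size $P$. There are at most $L+1$ levels.

These networks have suprema and Lipschitz constants at most $2^P$. Since $\Omega$ contains a ball of radius $1/\operatorname{poly}(K)$, the support of $I_{H_j}V_j$ has normalized volume at most $2^P$. A multiplication network of size $P$ thus gives $\|\hat u-\tilde u\|_{H^1}\le\varepsilon$. The three random choices all succeed with probability at least $7/10$. ∎

We next remove the dependence on the contrast. Let $\Omega_1\subset\Omega$ be open, let $\Omega_2=\Omega\setminus\overline{\Omega_1}$, and take $c=1$ in $\Omega_1$ and $c=c_2\ge1$ elsewhere.

**(A5)** The set $\Omega_1$ is $K$-Lipschitz. Its complement $Z$ is a union of closed sets $Z_0\supset\Omega^c,Z_1,\dots,Z_\ell$, $\ell\le K$, at mutual distance at least $1/K$. For each $v\in H_0^1(\Omega)$ there are constants $m_k$, with $m_0=0$, such that
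$$\sum_k\|v-m_k\|_{L^2(Z_k)}^2\le K\|\nabla v\|_{L^2(\Omega_2)}^2.$$
For each $n$, the functions $\min\{1,\operatorname{dist}(\cdot,Z_k)\}$ are uniformly within $1/n$ of circuit functions of size at most $(Kn)^\kappa$.

**Theorem 3.4.** *Assume (A5), and assume (A1)–(A4) for $c_2=\Lambda=2$. Then, for every $c_2\ge1$ and $0<\varepsilon<1$, there is a ReLU network that satisfies (3.12) and has size $\operatorname{poly}(K,1/\varepsilon)$, independently of $c_2$.*

*Proof.* Write $P$ for quantities $\operatorname{poly}(K)$. Put $t=c_2-1$, and denote the solution by $u^{(t)}$. The coefficient is an increasing affine function of the one for $c_2=2$, or is constant. Theorem 3.3 therefore approximates $u^{(t)}$ with size $\operatorname{poly}(K,1+t,1/\varepsilon)$.

*Step 1) The Dirichlet-Neumann expansion.* Give $H_0^1(\Omega)$ the $H^1$ inner product, and let $\mathcal H$ be the subspace on which $\nabla v=0$ in $\Omega_2$. By (A5), its members are constant on each $Z_k$ and vanish on $Z_0$.

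For $v\in H_0^1(\Omega)$, use Lemma 2.3 to extend the function that equals $v-m_k$ on each $Z_k$. The extension differs from $v$ by an element of $\mathcal H$, so $\operatorname{dist}(v,\mathcal H)\le P\|\nabla v\|_{L^2(\Omega_2)}$. The operator $\mathcal S$ of the form $\int_{\Omega_2}\nabla v\cdot\nabla v'$ on $\mathcal H^\perp$ thus satisfies $1/P\le\mathcal S\le1$.

Split the Riesz representative of $f$ as $u_\infty+f^\perp\in\mathcal H\oplus\mathcal H^\perp$. For $t>0$,
$$u^{(t)}=u_\infty+t^{-1}w_t,\quad w_t=t(1+t\mathcal S)^{-1}f^\perp,\quad\|w_t\|_{H^1}\le P,\quad\|w_t-\mathcal S^{-1}f^\perp\|_{H^1}\le P/t.\tag{3.13}$$
Here $u_\infty$ solves a Dirichlet problem in $\Omega_1$, and $\mathcal S^{-1}f^\perp$ solves the subsequent Neumann problem in $\Omega_2$. From now on, $m_k$ denotes the value of $u_\infty$ on $Z_k$. Since $|u^{(t)}|\le1$, we have $|m_k|\le1$.

*Step 2) A boundary layer estimate.* Let $\Sigma_s=\{0<\operatorname{dist}(\cdot,Z)<s\}$. Since $\Omega_1$ is $K$-Lipschitz, the argument for (3.3) applies to $1_Z$, with $2K$ in place of $K$ and $r=1/(2K)$. For $\delta\le1/P$, it gives a map $\Phi=\mathrm{id}+\delta X$ that sends the $\delta/(4K^2)$-neighbourhood of each $Z_k$ into $Z_k$.

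Hence $u_\infty\circ\Phi$ belongs to $\mathcal H$ and equals $m_k$ on that neighbourhood. The function $u_\infty$ minimizes $\frac12\|v\|_{H^1}^2-\int fv$ over $\mathcal H$. As in (3.4), a change of variables therefore gives $\|u_\infty\circ\Phi-u_\infty\|_{H^1}^2\le P\delta$.

Taking $\delta=4K^2s$, we obtain $\|\nabla u_\infty\|_{L^2(\Sigma_s)}\le Ps^{1/2}$ for all $s\le1/P$. Consequently,
$$\|u_\infty-u_\infty\circ\Phi\|_{L^2(\Sigma_s)}\le2\delta\|\nabla u_\infty\|_{L^2(\Sigma_{s+\delta})}\le Ps^{3/2}.$$

*Step 3) A network with zero gradient in the stiff phase.* Interpolate the distance functions of (A5) by Lemma 2.2, and compose them with a ramp. This gives networks $\zeta_k$ of size $\operatorname{poly}(K,1/s)$ with values in $[0,1]$ and $|\nabla\zeta_k|\le P/s$. Each $\zeta_k$ equals $1$ on $Z_k$ and vanishes at distance $s$ or more from it.

By (3.13) and Theorem 3.3 with $t=P/\gamma$, there is a network $v$ of size $\operatorname{poly}(K,1/\gamma)$ with $\|v-u_\infty\|_{H^1}\le\gamma$. Put $\zeta=\sum_k\zeta_k$. By Step 2,
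$$\Big\|(1-\zeta)v+\sum_km_k\zeta_k-u_\infty\Big\|_{H^1}\le P\big(\gamma/s+s^{1/2}\big).$$
Replace the product by $\mu(1-\zeta,v)$, which still vanishes on $Z$. Choosing first $s$ and then $\gamma$, we obtain for any $\varepsilon'>0$ a network $\hat u_\infty$ of size $\operatorname{poly}(K,1/\varepsilon')$ such that
$$\|\hat u_\infty-u_\infty\|_{H^1}\le\varepsilon',\qquad\nabla\hat u_\infty=0\ \text{ in }\Omega_2.$$

*Step 4) Interpolation in the contrast.* Let $T=P/\varepsilon\ge1$, with $P$ as in (3.13). For $t\le T$, apply Theorem 3.3. For $t>T$, take $\hat u_\infty$ and a network $\hat u^{(T)}$ for $u^{(T)}$, both with $H^1$ error at most $\varepsilon/T$. Set
$$\hat w=T\big(\hat u^{(T)}-\hat u_\infty\big),\qquad\hat u=\hat u_\infty+t^{-1}\hat w.$$
By (3.13), $\|\hat w-w_t\|_{H^1}\le4\varepsilon$. In the decomposition
$$\hat u-u^{(t)}=(\hat u_\infty-u_\infty)+t^{-1}(\hat w-w_t),$$
the first term has zero gradient in $\Omega_2$. Since $c/t\le2$, the left side of (3.12) is at most $C\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

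**Remark 3.5.** The same two networks $\hat u_\infty$ and $\hat w$ serve for all $t>T$. Also, (3.12) controls the volume integrals through which the flux is transmitted in [1], on both sides of the interface.

## 4. Examples

In the first two examples, and in the general checkerboard setting below, $f$ is any source allowed by (A1) and (A4).

### 4.1. Sphere Interface in $d$ Dimensions

Let $\Omega=B(0,1)$ and $\Omega_1=B(0,1-1/d)$, so that each phase fills at least a quarter of the volume. Take $r=\min\{1,\max\{1/(4d),\operatorname{dist}(\cdot,\Omega)\}\}$ and let $\nu$ be radial.

Every point of $\Omega_2$ is joined to $\partial\Omega$ by a segment in $\Omega_2$ parallel to $e_1$. The one-dimensional Friedrichs inequality therefore gives (A5) with $\ell=0$. If the phases are exchanged, (A5) follows from the Poincaré inequality on convex sets, whose constant is at most $\operatorname{diam}/\pi$ [25]. In both cases Theorem 3.4 applies, and the geometric constants are polynomial in $d$.

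### 4.2. Zigzag Interface in $d$ Dimensions

Let $\Omega=(0,1)^d$ and $\Omega_1=\{x\in\Omega:x_1<\gamma(x_2)\}$. Here $\gamma$ is piecewise linear with values in $[1/4,3/4]$, at most $A$ pieces and slopes bounded by $A$.

For $|y_1-\frac12|\le\frac38$, take $\nu(y)$ parallel to $(2A,y_2-\frac12,\dots,y_d-\frac12)$. Elsewhere take it parallel to $y-\frac12\mathbf 1$. Define $r$ as in section 4.1, with $1/(16d)$ in place of $1/(4d)$. The same directions show that $\Omega$ and $\Omega_1$ are $\operatorname{poly}(d,A)$-Lipschitz, and the Friedrichs inequality along $e_1$ gives (A5). Theorem 3.4 applies again.

### 4.3. Checkerboard Lattice in $d$ Dimensions

Cut $\Omega=(0,1)^d$ by $A$ hyperplanes, including those containing its faces. Suppose that any two either meet at an angle of at least $1/A$, or are parallel and at least $1/A$ apart. Let $c$ be constant on each cell, with its value computed from the sign pattern of the cell by a circuit of size $A$. On the hyperplanes, take the largest adjacent value. This includes the checkerboard with $2^d$ cells.

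Let $r_2(x)$ be the second smallest distance from $x$ to the hyperplanes, and put
$$r=\min\{1,\max\{r_2,\operatorname{dist}(\cdot,\Omega)\}\}.$$
Each ball $B(y,r(y))$ either misses $\Omega$ or meets at most one hyperplane, so (A2) holds. Sections of the unit cube of codimension two have volume at most $2$ [26]. Hence $|\{r<t\}|\le CA^3t^2$ for $t\le1/(2A)$, and Theorem 3.3 applies with geometric constants polynomial in $A$.

Within this class, the contrast is a real obstruction.

**Theorem 4.1.** *Let $n$ be a power of two, and let $\pi$ be a permutation of $\{0,1\}^n$ computed by a circuit of size $\operatorname{poly}(n)$. There is a two-phase problem of the above type, with $K=\operatorname{poly}(n)$ and $\Lambda\le4^n\operatorname{poly}(n)$, that has the following property. Every ReLU network of size $S$ with*
$$\|\hat u-u\|_{L^2(\Omega)}\le\varepsilon_n:=\frac1{128\sqrt n}$$
*yields a Boolean circuit of size $\operatorname{poly}(S,n)$ that computes $\pi^{-1}$ on at least half of all inputs.*

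Thus, if permutations exist that are one-way against polynomial-size circuits, $\Lambda$ cannot be replaced by $\log\Lambda$ in Theorem 3.3. If some such permutations need circuits of size $2^{\Omega(n)}$ to invert, a positive power of $\Lambda$ is necessary.

*Proof. Step 1) The geometry.* Let $d=2n+2+\log_2n$, and let $\omega$ be the largest power of two not exceeding $1/(20d)$. Put $I_0=[\omega,\frac12-\omega]$ and $I_1=[\frac12+\omega,1-\omega]$. To each $s\in\{0,1\}^d$ assign the *core* $\prod_iI_{s_i}$. The cores have total volume at least $4/5$. A *bridge* is the box that fills the gap between two cores whose labels differ in one bit.

Read a label as $(x,k,p)$. Here $x\in\{0,1\}^n$, $1\le k\le n$, and $0\le p<2^{n+2}$ is written in Gray code, so that consecutive values of $p$ differ in one bit. Insert a bridge between $(x,k,p)$ and $(x,k,p+1)$, with one exception. The bridge is omitted if $p=2^n+i$, where $0\le i<2^n$, $\pi(i)=x$, and the $k$th bit of $i$ is $1$.

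Let $\Omega_2$ be the interior of the union of all cores and inserted bridges. Its components are at least $2\omega$ apart and at least $\omega$ from $\partial\Omega$. Put $c=c_2$ on $\overline{\Omega_2}$ and $c=t^2$ in the rest of $\Omega$, where $t\le\omega$. Let $f=1$ on the cores with $p\ge3\cdot2^n$, and $f=0$ elsewhere. Evaluating these data requires only $\pi$, not its inverse.

*Step 2) The solution.* Let $\bar f$ and $\bar u$ denote means over the components of $\Omega_2$. The solution minimizes $\int c|\nabla v|^2+|v-f|^2$, and the minimum is at most $1$.

As a competitor, extend $\bar f$ from each component by a cutoff that is linear in the distance and vanishes at distance $t$. The transition layer has volume at most $8dt$. Hence
$$\|u-f\|_{L^2(\Omega_2)}^2\le\|\bar f-f\|_{L^2(\Omega_2)}^2+16dt.$$
Two bridged cores form a box with sides at most $1$. Summing the Poincaré inequalities of these boxes along a component gives
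$$\|u-\bar u\|_{L^2(\Omega_2)}\le C2^n\|\nabla u\|_{L^2(\Omega_2)}\le C2^nc_2^{-1/2}.$$
Since $\bar f-f$ has mean zero on each component, expanding the square yields
$$\|u-\bar f\|_{L^2(\Omega_2)}^2\le16dt+C2^nc_2^{-1/2}.$$
Choose powers of two $t=1/\operatorname{poly}(n)$ and $c_2=4^n\operatorname{poly}(n)$ that make this at most $\varepsilon_n^2$.

*Step 3) Reading off the inverse.* Consider a core $(x,k,p)$ with $p<2^n$. If the $k$th bit of $\pi^{-1}(x)$ is $1$, this core is cut off from the source and $\bar f=0$ on it. Otherwise $\bar f\ge1/5$, because a bridge has at most a quarter of the volume of a core. The cores with $p<2^n$ have total volume at least $1/5$.

Given $(x,k)$, evaluate $\hat u$ within $1/20$ at a uniform random point of the corresponding cores with $p<2^n$, and compare the result with $1/10$. This needs $\operatorname{poly}(S,n)$ bits and gates. For uniform $(x,k)$, Chebyshev's inequality bounds the probability of a wrong bit by
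$$5\cdot400\,(2\varepsilon_n)^2<\frac1{2n}.$$
For uniform $x$, all $n$ bits are therefore correct with probability at least $1/2$. Fixing the random bits gives the circuit. ∎

## 5. Conclusion

For the interface problems considered here, neither Lipschitz interfaces nor cross-points cause a curse of dimensionality. The solution and its flux have ReLU approximations of polynomial size, and a randomized algorithm constructs them in polynomial time. Under (A5) the contrast does not affect the size. Without that condition it enters polynomially, and under a standard cryptographic assumption it cannot enter only polylogarithmically.

Our exponents are large and we have not tried to optimize them. The theorems do not assert that gradient-based training finds these networks. That question remains open, as does the extension to matrix-valued coefficients.

## Appendix A. Detailed Proof of Lemma 2.2

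Rescale and translate so that $H=1$ and $V$ is constant outside a box with positive coordinates. Clamping the input to a slightly larger box does not change $I_1V$. By (2.3),
$$I_1V(x)=F(x)+F(x+\tfrac12\mathbf 1),\qquad F(x)=\int_0^{1/2}V(\lfloor x+t\mathbf 1\rfloor)\,dt.$$
It suffices to represent $F$.

The integrand can jump only when $t$ is one of the numbers $\operatorname{dist}(x_i,\mathbb Z)$. On the box, these sawtooth functions are compositions of $\operatorname{poly}(S,n)$ tent maps. Sort them, together with $0$ and $1/2$, by a network of minima and maxima.

Let $t_-\le t_+$ be consecutive sorted values, and put
$$\gamma=\tfrac12(t_+-t_-),\qquad y=x+\tfrac12(t_-+t_+)\mathbf 1.$$
This interval contributes $2\gamma V(\lfloor y\rfloor)$ to $F$, and $\operatorname{dist}(y_i,\mathbb Z)\ge\gamma$ for every $i$.

The function
$$s_l(y_i)=\big(2^{l-1}-\operatorname{dist}(y_i-3\cdot2^{l-1},\,2^{l+1}\mathbb Z)\big)_+$$
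is also a small network. It vanishes when the $l$th bit of $\lfloor y_i\rfloor$ is $0$, and it is at least $\operatorname{dist}(y_i,\mathbb Z)$ when that bit is $1$. Hence $\min\{\gamma,s_l(y_i)\}$ equals $\gamma$ times this bit, exactly.

Now run the circuit with truth values $0$ and $\gamma$. Represent AND by the minimum and NOT by $q\mapsto\gamma-q$. Every wire then carries $\gamma$ times its Boolean value, and this remains true when $\gamma=0$. A linear combination of the output wires gives $\gamma V(\lfloor y\rfloor)$. Summing over the $d+1$ intervals represents $F$. ∎

## Appendix B. Detailed Proof of Lemma 2.3

Let $s=1/(4K)$ and $t=s/(4Kd)$. For each $y$, choose a $K$-Lipschitz epigraph that agrees with $D$ in $B(y,2s)$. The choice can be made constant on the cells of a fine grid.

Let $R_y$ be the identity on the epigraph, and the vertical reflection in the graph below it. This map is $(1+2K)$-Lipschitz and preserves measure on each side of the graph. If $x\in B(y,s)$ and $\operatorname{dist}(x,D)<t$, then $|R_yx-x|\le4Kt=s/d$. Hence $R_yx\in\overline D\cap B(y,s+s/d)$.

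With the density $\varphi$ from the proof of Theorem 3.1, define
$$\mathcal Ev(x)=\Big(1-\frac{\operatorname{dist}(x,D)}t\Big)_+\int s^{-d}\varphi\Big(\frac{x-y}s\Big)\,v(R_yx)\,dy.$$
Then $\mathcal Ev=v$ on $D$. The functions $\varphi$ and $|\nabla\varphi|$ are at most $4d$ times the uniform density on the unit ball. By Jensen's inequality, where $\operatorname{dist}(x,D)<t$,
$$\big(|\mathcal Ev|^2+|\nabla\mathcal Ev|^2\big)(x)\le\frac{\operatorname{poly}(K)}{|B(x,s)|}\int_{B(x,s)}\big(|v|^2+|\nabla v|^2\big)(R_yx)\,dy.$$
Integrate in $x$, substitute $R_yx$ for $x$ at fixed $y$, and then integrate in $y$. This gives
$$\|\mathcal Ev\|_{H^1}^2\le2(1+1/d)^d\operatorname{poly}(K)\,\|v\|_{H^1(D)}^2.\qquad∎$$

## References

[1] Q. Sun, X. Xu, H. Yi, *Dirichlet-Neumann learning algorithm for solving elliptic interface problems*, arXiv:2301.07361.

[2] R. B. Kellogg, *On the Poisson equation with intersecting interfaces*, Applicable Anal. 4 (1974).

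[3] Z. Chen, J. Zou, *Finite element methods and their convergence for elliptic and parabolic interface problems*, Numer. Math. 79 (1998).

[4] W. Li, X. Xiang, Y. Xu, *Deep domain decomposition method: elliptic problems*, arXiv:2004.04884.

[5] W.-F. Hu, T.-S. Lin, M.-C. Lai, *A discontinuity capturing shallow neural network for elliptic interface problems*, J. Comput. Phys. 469 (2022).

[6] J. Hu, S. Wu, *Error analysis for solving elliptic interface problems with randomized neural networks*, arXiv:2609.26534.

[7] P. Grohs, L. Herrmann, *Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions*, IMA J. Numer. Anal. 42 (2022).

[8] L. Beznea, I. Cîmpean, O. Lupaşcu-Stamate, I. Popescu, A. Zarnescu, *From Monte Carlo to neural networks approximations of boundary value problems*, arXiv:2209.01432.

[9] A. Jentzen, D. Salimova, T. Welti, *A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients*, Commun. Math. Sci. 19 (2021).

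[10] T. Marwah, Z. C. Lipton, A. Risteski, *Parametric complexity bounds for approximating PDEs with neural networks*, NeurIPS 2021.

[11] Z. Chen, J. Lu, Y. Lu, *On the representation of solutions to elliptic PDEs in Barron spaces*, NeurIPS 2021.

[12] A. Lejay, S. Maire, *New Monte Carlo schemes for simulating diffusions in discontinuous media*, J. Comput. Appl. Math. 245 (2013).

[13] X. Na, X. Xu, *Domain decomposition methods for elliptic problems with high contrast coefficients revisited*, arXiv:2212.12216.

[14] B. Chaudet-Dumas, M. J. Gander, *Cross-points in the Dirichlet-Neumann method II: a geometrically convergent variant*, arXiv:2307.09204.

[15] G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal. 152 (1998).

[16] N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa 17 (1963).

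[17] R. Eymard, T. Gallouët, R. Herbin, *Finite volume methods*, Handbook of Numerical Analysis VII, North-Holland, 2000.

[18] G. E. Forsythe, R. A. Leibler, *Matrix inversion by a Monte Carlo method*, Math. Tables Aids Comput. 4 (1950).

[19] V. M. Calo, Y. Efendiev, J. Galvis, *Asymptotic expansions for high-contrast elliptic equations*, Math. Models Methods Appl. Sci. 24 (2014).

[20] J. He, L. Li, J. Xu, C. Zheng, *ReLU deep neural networks and linear finite elements*, J. Comput. Math. 38 (2020).

[21] G. Vardi, D. Reichman, T. Pitassi, O. Shamir, *Size and depth separation in approximating benign functions with neural networks*, COLT 2021.

[22] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks 94 (2017).

[23] L. Lovász, *Submodular functions and convexity*, in Mathematical Programming: The State of the Art, Springer, 1983.

[24] T. Iwaniec, G. Martin, *Riesz transforms and related singular integrals*, J. Reine Angew. Math. 473 (1996).

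[25] M. Bebendorf, *A note on the Poincaré inequality for convex domains*, Z. Anal. Anwendungen 22 (2003).

[26] K. Ball, *Volumes of sections of cubes and related problems*, Lecture Notes in Math. 1376, Springer, 1989.
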